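# Selecting the Top Half with (2/3 + o(1)) N log₂ N Comparators: Size versus Depth in Branch-Free Top-K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exact Top-$K$ selection by a fixed sequence of compare-exchange operations, when $K=\lfloor\alpha N\rfloor$ for a constant $0<\alpha\le 1/2$. The two-stage algorithm of Samaga et al. (2025) is a program of this kind that gives up some recall for speed. At full recall, the leading constant of the cost is a classical open question: for $\alpha=1/2$, the published bounds are $0.5\,N\log_2N$ and about $1.89\,N\log_2 N$ comparators. We prove that: (i) for every fixed $0<\beta\le\alpha/(1+\alpha)$, the minimum number of comparators at depth $N^\beta$ is $(1-\beta+o(1))N\log_2N$; (ii) in particular, the top half can be selected with $(2/3+o(1))N\log_2N$ comparators, which is optimal at depth $N^{1/3}$; and (iii) for $\alpha\le1/4$, depth $N^{1/3}$ suffices to bring the leading constant within 1.6% of the lower bound for networks of any depth. The results are asymptotic, and the wiring is obtained by the probabilistic method.

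## 1 Introduction

Accelerators favor Top-$K$ programs that perform the same operations on every input. Chern et al. (2022) and Samaga et al. (2025) give such programs in two stages: a cheap filter discards most of the array, and a sort processes what remains. Both stages are comparator networks. Samaga et al. evaluate ratios $K/N$ up to 25%, and they suggest that a more sophisticated first stage could do better.

We ask how cheap a first stage can be if it must be correct on every input, and how the answer depends on the available parallelism. All logarithms are to base 2.

For $K=N/2$, Alekseev (1969) showed that about $\frac12N\log N$ comparators are needed. Pippenger (1991) achieved the leading constant 2, and Jimbo and Maruoka (1996) lowered it to any constant above $3/\log 3\approx1.893$. A natural barrier lies at 1. A network must remove stray large elements from the rejected side and stray small elements from the accepted side. Alekseev's argument charges about $\frac12N\log N$ for each task.

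*Our key result is that the same comparators can serve both tasks.* The network records where its errors are concentrated. It then uses this record to decide, without branching, which task each group of comparators performs.

**At a prescribed depth**, we obtain matching bounds. For $K=\lfloor\alpha N\rfloor$ and depth $D=N^\beta$, with fixed $0<\alpha\le1/2$ and $0<\beta\le\alpha/(1+\alpha)$, the optimal size is $(1+o(1))N\log(N/D)$.

**Without a depth restriction**, we lower the leading constant for $K=N/2$ from $1.893$ to $2/3$. For smaller $\alpha$, our constant exceeds Alekseev's lower bound $1-\alpha$ by $\frac\alpha3e^{2-1/\alpha}$. We do not close this remaining gap.

## 2 Background

### 2.1 Comparator networks

A *comparator* acts on two wires, placing the larger value on a specified one and the smaller value on the other. A *layer* is a set of comparators on disjoint wires, and a *network* is a sequence of layers. Its *size* is the number of comparators and its *depth* is the number of layers. An *$(N,K)$-selector* is a network on $N$ wires that always leaves the $K$ largest inputs on a fixed set of $K$ wires, in any order.

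### 2.2 Standard tools

We use five known facts. For the first three, see Knuth (1998, §5.3.4).

- **Zero-one principle.** A network is an $(N,K)$-selector if it maps all 0-1 inputs with exactly $K$ ones to the same output.
- **Pruning.** Fix $a\le K$ inputs of an $(N,K)$-selector to be larger than all others. The comparators they touch do not depend on the other inputs. Deleting these comparators and renaming wires leaves an $(N-a,K-a)$-selector of no greater depth. Likewise, fixing $a\le N-K$ smallest inputs leaves an $(N-a,K)$-selector.
- **Alekseev's bound.** An $(N,K)$-selector has size at least $(N-K)\log(K+1)$. By reversing the order, it also has size at least $K\log(N-K+1)$.
- **Sorting** (Ajtai, Komlós and Szemerédi, 1983). Any $M$ wires can be sorted in depth $O(\log M)$ and size $O(M\log M)$.
- **Proportional dealing** (Tijdeman, 1980). Given finitely many weights $\lambda_b\ge0$ with sum 1, there is a sequence of symbols in which, for every $x$ and $b$, the first $x$ terms contain $b$ between $\lambda_bx-1$ and $\lambda_bx+1$ times.

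## 3 Problem Setup

Let $S(N,K,D)$ be the minimum size of an $(N,K)$-selector of depth at most $D$.

**Errors.** In constructions, we consider only 0-1 inputs with exactly $K$ ones. We label wires *high* or *low*. The *correct value* is 1 for a high wire and 0 for a low wire. An *error* is a labeled wire holding the other value.

**Objective.** We seek the leading constant of $S(N,\lfloor\alpha N\rfloor,N^\beta)$, for fixed $\alpha$ and $\beta$, as $N\to\infty$.

## 4 Related Work

Yao (1980) showed that Alekseev's bound, with the logarithm rounded up, is asymptotically tight for fixed $K$. Oliveira (2026) gives recent exact optima for small $N$. The closest work to ours is that of Pippenger (1991) and Jimbo and Maruoka (1996), whose networks have polylogarithmic depth. We follow their overall plan of classifying approximately and then drawing the errors into a small set of wires through expander-like graphs. We know of no earlier construction with leading constant below 1 for any fixed $\alpha>0$.

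Several of our components have precedents. Lemma 4 is a sort-scramble-sort separator in the spirit of Ajtai, Komlós and Szemerédi (1992) and Chvátal (1992). Lemma 6 uses the butterfly tournament, whose average-case behavior was studied by Leighton and Plaxton (1998). Lemma 7 adapts Berkowitz's observation that a monotone circuit can negate a variable when the number of ones is fixed (see Valiant, 1986). Comparators cannot copy values, so we need an approximate version without fan-out.

Key et al. (2024) and Haepers et al. (2026) develop bucketed and multi-stage approximate Top-$K$ algorithms. Leighton, Ma and Suel (1997) show that size $\Theta(N\log\log N)$ is optimal for selecting the top half of most input permutations. Our networks must be correct on all inputs. General Boolean circuits can reuse comparison outcomes and are not subject to Alekseev's bound (Asharov, Lin and Shi, 2020).

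## 5 The Original Algorithm

Samaga et al. (2025) split the input into $B$ buckets, keep the top $K'$ elements of each, and sort the survivors. The first stage uses $K'$ comparators per element. Two features limit it at full recall.

1. Each element belongs to one bucket. If that bucket discards anything, correctness on every input requires $K'\ge K$.
2. The first stage only rejects elements. It never accepts one for good, so at least $\alpha N$ elements reach the sort.

Our first stage both accepts and rejects, and it leaves only $o(N/\log N)$ elements undecided.

## 6 Method

Section 6.1 outlines the algorithm, Section 6.2 states the guarantees, and Section 6.3 specifies the components.

### 6.1 Algorithm

Let $g$ be a large constant, and let $p$ be an integer of order $N^{1/(g+6)}$.

**Step 1: Split roughly.** Label the wires so that a polynomially small fraction are errors. Set aside a few *auxiliary* wires. Divide the remaining *main* wires into a constant number of equal *batches*, each entirely low or entirely high.

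**Step 2: Record where errors are dense.** Divide batch $j$ into $p^{m_j}$ blocks. A few blocks are *bad*, and the others are *good* and have sparse errors. Store the counts that determine this classification on auxiliary wires.

**Step 3: Sweep.** A *sweep* divides a number of errors by $p$, using about $\log p$ comparators per wire. After four preliminary sweeps, batch $j$ needs $g-m_j$ *local* sweeps to clear its good blocks. It then needs $m_j$ *global* sweeps to clear its bad blocks.

**Step 4: Sort the auxiliary wires.**

Almost all the work of a sweep takes place in small pools of auxiliary wires. A pool filled with zeros repairs low wires, and the same pool filled with ones repairs high wires. A global sweep is needed only in bad blocks, so elsewhere its pools can perform a local sweep for the opposite side.

For a low batch, this requires supplying zeros exactly where there were many ones. Comparators are monotone and cannot do that directly. However, the total number of ones is fixed, so a surplus in one place appears as a deficit in all other places combined. The deficit can be measured once the remaining errors are much fewer than the block length. This is the reason for rule (S2) below.

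**Definition.** A *$g$-schedule* has $J$ batches, of which $H$ are high and $J-H$ are low, and integers $1\le m_1\le\dots\le m_J=m\le g/3$. Batch $j$ performs $g-m_j$ local sweeps followed by $m_j$ global sweeps. The sweeps are ordered in time subject to three rules.

- **(S1)** The global sweeps of batch $j$ are consecutive and form *phase $j$*. Phases occur in increasing order.
- **(S2)** When phase $j$ begins, every batch $i>j$ has performed at least $m_j$ local sweeps.
- **(S3)** A global sweep of batch $j$ may be *shared*, that is, performed together with one local sweep of a batch $i>j$ on the opposite side.

We write $P$ for the number of shared pairs, so the schedule executes $Jg-P$ sweeps.

### 6.2 Analysis

For $0<\alpha\le1/2$ and $0<\beta\le1/3$, define the continuous function

$$
c(\alpha,\beta)=\begin{cases}1-\beta, & \beta\le\dfrac{\alpha}{1+\alpha},\\[2mm] 1-\alpha+\alpha\beta\,e^{1/\beta-1/\alpha-1}, & \beta>\dfrac{\alpha}{1+\alpha}.\end{cases}
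$$

**Theorem 1.** *Fix $0<\alpha\le1/2$ and $0<\beta\le1/3$. As $N\to\infty$,*
$$S(N,\lfloor\alpha N\rfloor,N^\beta)\le(c(\alpha,\beta)+o(1))\,N\log N.$$

**Theorem 2.** *For all $1\le K\le N/2$ and $D\ge1$,*
$$S(N,K,D)\ge N\log\min(K,N/D)-N.$$

The two bounds meet in the first range of $c$.

**Corollary 3.** *For fixed $0<\alpha\le1/2$ and $0<\beta\le\alpha/(1+\alpha)$,*
$$S(N,\lfloor\alpha N\rfloor,N^\beta)=(1-\beta+o(1))\,N\log N.$$

**Remark.** Theorem 2 is the easy direction, and it follows from two applications of Alekseev's bound. It shows that any leading constant below 1 requires polynomial depth.

We prove Theorem 2 in Appendix A.1 and Theorem 1 in Appendices A.2–A.4.

### 6.3 Implementation

The network has four components. A *constant* is an auxiliary wire that holds the same value on every input with $K$ ones. Constants are extracted from the input, and each is used once.

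**Lemma 4 (Splitter).** *Let $2\le d\le N$ and $0\le K\le N$. There are a network of depth $O(\log d)$ and a labeling with exactly $K$ high wires such that every input with $K$ ones leaves $O(N\sqrt{\log d/d})$ errors. The implied constants are absolute.*

**Lemma 5 (Cleaner).** *Fix $h\ge2$, let $p$ be large, and let $W=p^w$ for an integer $2\le w\le h$. There is a network on $W$ consecutive main wires of one side and $4hW/p$ constants, of size $4hW$ and depth $O(p)$, that creates no errors and has the following property for every integer $k\ge1$. If the errors are covered by at most $k$ intervals of total length at most $W/p^2$, then fewer than $k$ errors remain.*

**Lemma 6 (Two-sided fixer).** *For each integer $\tau\ge1$ there is an integer $\nu$ such that the following holds for every $\rho$. There is a network on a pool of $\nu$ auxiliary wires, a row of $\rho$ low wires, and a row of $\rho$ high wires, that creates no errors. If a row has fewer than $2^\tau$ errors, and the pool starts filled with that row's correct value, then that row ends with no errors. Either row may be absent. The size is at most $(1+\varepsilon_\tau)\tau\rho+O_\tau(1)$, where $\varepsilon_\tau\to0$ as $\tau\to\infty$.*

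The next lemma permits negative coefficients. It is the source of the non-monotone behavior that sharing requires.

**Lemma 7 (Controller).** *Let $X_1,\dots,X_R$ be disjoint sets of wires, called registers, with $M$ wires in total. Let $x_r$ be the number of ones in $X_r$. Suppose that $|\sum_rx_r-t|\le u$ on every input under consideration, for fixed $t$ and $u$. Let*
$$A_b(x)=a_{b0}+\sum_{r=1}^Ra_{br}x_r\qquad(1\le b\le B),$$
*where $|a_{br}|\le1$ for $r\ge1$. For an integer $v\ge1$, put $\Delta=u+4B(R+v)$.*

*There is a network of size $O(M\log M)$ and depth $O(\log M)$, using at most $Bv$ constants, that produces the following pairwise disjoint sets:*

1. *for each $b$, a set of $v$ wires that are all 1 if $A_b(x)\ge\Delta$ and all 0 if $A_b(x)\le-\Delta$;*
2. *for each $r$, a new register whose number of ones is within 1 of $x_r/2$.*

Together these components turn a schedule into a selector.

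**Proposition 8.** *There is an absolute constant $C$ with the following property. Fix a $g$-schedule with $g\ge9$, and put $h=g+6$, $n=p^h$ and $Z=\lceil p^{h-1/2}\rceil$. For all large integers $p$, there is a $(Jn+4Z,\,Hn+2Z)$-selector of depth at most $p^{m+6}$ and size at most*
$$\Big(1-\frac{P}{Jg}+\frac Cg\Big)Jn\log n.$$

## 7 Results and Discussion

### 7.1 Number of comparators

The table lists coefficients of $N\log N$. The upper bound is $c(\alpha,1/3)=1-\alpha+\frac\alpha3e^{2-1/\alpha}$, rounded up.

| $K/N$ | Lower bound at any depth | Our upper bound at depth $N^{1/3}$ | Range where Corollary 3 is tight |
|---|---|---|---|
| 1/2 | 1/2 | 0.6667 | $0<\beta\le1/3$ |
| 1/3 | 2/3 | 0.7076 | $0<\beta\le1/4$ |
| 1/4 | 3/4 | 0.7613 | $0<\beta\le1/5$ |
| 1/10 | 9/10 | 0.900012 | $0<\beta\le1/11$ |

The median itself is the smallest element of the top half. It can therefore also be found with $(2/3+o(1))N\log N$ comparators.

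### 7.2 Latency on a wide vector unit

Consider an idealized unit that executes any $L$ disjoint comparators per cycle. Let $K=\lfloor\alpha N\rfloor$ and $L=\lfloor N^\gamma\rfloor$, with fixed $0<\alpha\le1/2$ and $1/(1+\alpha)\le\gamma<1$. The minimum number of cycles for a selector is
$$(1+o(1))\frac NL\log L.$$

For the upper bound, take $\beta=1-\gamma$ in Theorem 1 and cut each layer into pieces of at most $L$ comparators. A network of size $S$ then takes at most $S/L+N^\beta$ cycles. For the lower bound, suppose a selector takes $T\le(N/L)\log L$ cycles. Theorem 2 gives
$$LT\ge N\log\min(K,L/\log L)-N=(1-o(1))N\log L.$$
In this range, the optimal work per element is thus the logarithm of the vector width.

## 8 Conclusion

We constructed a first stage that never misclassifies an element and shares comparators between accepting and rejecting. For $K=\lfloor\alpha N\rfloor$, it attains the optimal leading constant at depth $N^\beta$ for each fixed $0<\beta\le\alpha/(1+\alpha)$. For the top half, it lowers the best known constant to $2/3$.

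**Limitations and Future Work.** We do not prove that $c(\alpha,\beta)$ is optimal when $\beta>\alpha/(1+\alpha)$. In particular, the constant for the top half at unrestricted depth remains between $1/2$ and $2/3$. Our networks have very large lower-order terms and make many passes over the data. The model also charges nothing for moving values between lanes. We therefore claim no speedup at practical sizes. Finding explicit wiring, and a practical form of sharing, are natural next steps.

## A Appendix

### A.1 Proof of Theorem 2

Let $d=\lfloor\min(K,N/D)\rfloor$. The claim is trivial if $d=0$. Otherwise, run a selector of size $S$ and depth at most $D$ on any input with distinct values. Call the top $K-d$ values large, the next $2d$ medium, and the rest small.

Pruning the large values leaves an $(N-K+d,d)$-selector. Hence at least $(N-K)\log(d+1)$ comparators touch no large value. Pruning the small values leaves a $(K+d,K)$-selector. Hence at least $K\log(d+1)$ comparators touch no small value.

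A comparator counted twice has two medium inputs, and each layer has at most $d$ such comparators. Therefore
$$S\ge N\log(d+1)-dD\ge N\log\min(K,N/D)-N.\qquad\blacksquare$$

### A.2 Proofs of the component lemmas

**Proof of Lemma 4.** Partition the wires into $\lceil N/d\rceil$ groups of size at most $d$, and sort each group. At most $(d+1)^{2N/d}$ patterns can result. Form a second partition with the same group sizes, using a uniformly random permutation.

Fix a pattern with $K$ ones. Let $x_G$ count the ones in a new group $G$, and put
$$Y=\sum_G\big|\,x_G-|G|K/N\,\big|.$$
Each $x_G$ is hypergeometric with variance at most $d/4$, so $\mathbb E[Y]\le N/\sqrt d$. A transposition changes $Y$ by at most 2. Azuma's inequality, applied to the martingale that exposes the permutation, gives
$$\Pr[Y\ge\mathbb E[Y]+s]\le e^{-s^2/(8N)}.$$
For $s=5N\sqrt{\ln(d+1)/d}$, this is less than $(d+1)^{-2N/d}$. Some permutation therefore has $Y=O(N\sqrt{\log d/d})$ for all patterns. Fix it and sort the new groups.

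Round each $|G|K/N$ up or down to an integer $k_G$ so that $\sum_Gk_G=K$. Label the top $k_G$ wires of $G$ high and the rest low. The number of errors is $\sum_G|x_G-k_G|\le Y+\lceil N/d\rceil$. $\blacksquare$

**Proof of Lemma 5.** By symmetry, assume the main wires are low. Take $4h$ banks of $W/p$ zeros each. In every bank, assign each main wire an independent, uniformly random partner. Process the banks in turn. Within a bank, compare the main wires with their partners in index order, giving the minimum to the main wire. This creates no errors.

Let $F$ be a set of at most $W/p^2$ positions. Call $i\in F$ *blocked* if, in every bank, it shares its partner with a smaller element of $F$. If all initial errors lie in $F$, then every surviving error is blocked, because a partner can acquire a one only from $F$.

Conditional on the assignments of all smaller indices, $i$ is blocked with probability at most $p^{-4h}$. Thus any $k$ specified elements of $F$ are all blocked with probability at most $p^{-4hk}$. There are at most $W^{2k}$ nonempty unions $F$ of at most $k$ intervals, and at most $W^k$ choices of $k$ elements. The property in the lemma therefore fails with probability at most
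$$\sum_{k\ge1}W^{3k}p^{-4hk}\le\sum_{k\ge1}p^{-hk}<\tfrac12.$$

The number of main wires assigned to one partner is binomial with mean $p$. It exceeds $2p$ with probability at most $e^{-p/3}$. For large $p$, some assignment has the required property and all loads at most $2p$. Its depth is at most $8hp$. $\blacksquare$

**Proof of Lemma 6.** Put $q=2\tau+2\lceil\tau^{2/3}\rceil$ and $\nu=2^q$. Index the pool by $\{0,1\}^q$. The *butterfly* has $q$ layers. Layer $i$ compares wires that differ only in coordinate $i$, and gives the maximum to the wire whose coordinate is 1.

Call a pool wire a *pivot* if its index has at least $\tau$ zeros and at least $\tau$ ones. By Chebyshev's inequality, the number of pivots is $f=(1-o(1))\nu$ as $\tau\to\infty$.

Layer $i$ splits each subcube determined by the first $i-1$ coordinates into two halves. The half receiving the minima gets at most half of that subcube's ones. Hence, if the pool has fewer than $2^\tau$ ones, every pivot is 0 after the butterfly. Symmetrically, if the pool has fewer than $2^\tau$ zeros, every pivot is 1.

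Repeat the following until the rows are exhausted:

1. Apply the butterfly.
2. Compare each pivot with a new low wire, giving the minimum to the low wire.
3. Compare each pivot with a new high wire, giving the maximum to the high wire.

No error is created, whatever the pool contains.

Suppose the pool starts with all zeros and the low row has fewer than $2^\tau$ ones. Operation 3 never adds a one to the pool, so the pool always has fewer than $2^\tau$ ones. Every low wire therefore meets a zero.

Suppose instead that the pool starts with all ones and the high row has fewer than $2^\tau$ zeros. Operation 2 never adds a zero to the pool. Every pivot is therefore 1 after operation 1 and remains 1 after operation 2. Every high wire meets a one.

The size is at most $\lceil\rho/f\rceil\,q\nu/2+2\rho$, and $q\nu/(2f)+2=(1+o(1))\tau$. $\blacksquare$

**Proof of Lemma 7.** Sort each register with its ones first. Deal the wires of $X_r$, in this order, using proportional dealing. Give weight $1/2$ to the new register, weight $(1+a_{br})/(4B)$ to pile $b$, and the remaining weight to waste. All weights are nonnegative. Dealing only names wires, so it uses no comparators. This proves part 2.

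Let $y_b$ be the total number of ones in pile $b$. It is within $R$ of $\sum_r(1+a_{br})x_r/(4B)$. Therefore
$$\big|\,4By_b-(t-a_{b0})-A_b(x)\,\big|\le u+4BR.$$
Put $k_b=\lfloor(t-a_{b0})/(4B)\rfloor$. If $A_b(x)\ge\Delta$, then $y_b\ge k_b+v$. If $A_b(x)\le-\Delta$, then $y_b\le k_b$.

If one of these two cases never occurs, output $v$ constants of the value required in the other. Otherwise, $k_b\ge0$ and the pile has at least $k_b+v$ wires. Sort it with its ones first, and output positions $k_b+1,\dots,k_b+v$. $\blacksquare$

### A.3 Proof of Proposition 8

Throughout this proof, $p\to\infty$. Implied constants may depend on the schedule unless we call them absolute. Fix $\tau$ so that $\varepsilon_\tau+8h/\tau<1/(2g)$, and take $\nu$ from Lemma 6.

**The initial split.** Apply Lemma 4 with $d=p^{15}$. For large $p$, at most $E=p^{h-7}$ errors remain. Declare $2Z$ low wires and $2Z$ high wires auxiliary, and sort these two sets separately. Since $E\le Z$, this yields $Z$ constant zeros and $Z$ constant ones.

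The other wires form the $J$ batches, each with positions $1,\dots,n$. From now on, errors refer only to these main wires. No later operation creates an error, so the set of errors can only shrink.

**Witnesses.** Divide each batch into groups of $p$ consecutive wires. Call a group *marked* if it contains an error at this time.

Give each group one constant of its correct value, called its *witness*. Compare the witness with each wire of the group in turn, giving the minimum to a low wire and the maximum to a high wire. The witness changes value exactly when the group is marked.

Divide the positions into $p^m$ equal intervals, called cells. For each batch and cell, the corresponding witnesses form a *witness register*. The number of marked groups it represents is its number of ones for a low batch, and its number of zeros for a high batch.

**Good and bad blocks.** The *blocks* of batch $j$ are its $p^{m_j}$ consecutive intervals of length $W_j=p^{h-m_j}$. Each block is a union of cells, and the blocks of a later batch refine those of an earlier one.

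For a union of cells $I$, let $w(I)$ count the marked groups in positions $I$, summed over all batches. The total count is at most $E$. Let $I_i(z)$ be the block of batch $i$ containing position $z$, and define
$$\sigma_j(z)=\sum_{i\le j}\frac{w(I_i(z))}{W_i},\qquad\theta_j=2^{-j}p^{-4}.$$
The function $\sigma_j$ is constant on each block of batch $j$. That block is *bad* if $\sigma_j>\theta_j$, and *good* otherwise. This classification depends on the input, but the wiring does not. It has three properties.

- **(a)** A good block $I$ of batch $j$ has at most $p\,w(I)\le p^{-3}W_j$ errors.
- **(b)** The bad blocks of any batch have total length $O(p^{h-3})$. This follows from $\sum_z\sigma_j(z)\le JE$ and Markov's inequality.
- **(c)** If $i>j$, then $\sigma_j\le\sigma_i\le\theta_i\le\theta_j/2$ on every good block of batch $i$.

**Sweeps.** A sweep divides a batch into *regions* of length $W$ and subdivides them into *rows* of length $\rho$. The regions of a local sweep are the blocks. A global sweep has one region, the whole batch.

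A sweep has $\lceil(\log p)/\tau\rceil$ rounds. Each round applies Lemma 6 to every row with a fresh pool, and then applies Lemma 5 to every region.

An unshared sweep uses $\rho=p$ and pools of constants with the batch's correct value. A shared sweep in phase $j$ uses $\rho_j=p^{m_j+5}$, which divides every block length. In a shared sweep, rows in the same positions of the two batches use a single fixer, and each batch has its own cleaners. We describe the shared pools below.

> **Claim.** Suppose a region has $e\le W/(\rho p^2)$ errors. Suppose also that every pool used on one of its rows containing an error starts filled with that row's correct value. Then at most $e/p$ errors remain in the region after the sweep.

After the fixers of the first round, only rows that had at least $2^\tau$ errors can still contain one. There are at most $e/2^\tau$ such rows, of total length at most $W/p^2$. The cleaner therefore leaves at most $e/2^\tau$ errors. Repeating this for every round proves the claim.

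Before running the schedule, apply four unshared local sweeps to every batch. By (a) and the claim, every good block of batch $i$ then has at most $p^{-7}W_i$ errors. We maintain two invariants.

- **(I1)** After $\ell$ scheduled local sweeps of batch $i$, each of its good blocks has at most $p^{-7-\ell}W_i$ errors.
- **(I2)** After phase $j$, batch $j$ has no errors.

Unshared local sweeps preserve (I1) by the claim. For $\ell=g-m_i$, the bound in (I1) equals $1/p$. A batch thus has no errors in its good blocks once its local sweeps are complete.

**Preparing phase $j$.** Apply Lemma 5 with $W=n$ to each batch $i\ge j$.

The errors of batch $j$ are covered by its bad blocks. By (b), the lemma applies and leaves fewer than $p^{m_j}$ errors.

For $i>j$, rule (S2) and (I1) bound the number of errors in good blocks by $p^{h-7-m_j}$. Cover these by single positions, and cover the other errors by the bad blocks. By (b), the total length is at most $n/p^2$. Fewer than $p^m+p^{h-7-m_j}$ errors remain.

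Earlier batches have no errors by (I2). The total number of errors is therefore at most
$$u=J\,(p^m+p^{h-7-m_j}).$$

Form one more register from all auxiliary wires that are neither unused constants nor members of a witness register. There are now $R=Jp^m+1$ registers. The network holds exactly $Hn+2Z$ ones, the unused constants are known, and the number of ones on main wires is within $u$ of $Hn$. Hence the total number of ones in the registers is within $u$ of a fixed number, as Lemma 7 requires.

**Filling the shared pools.** We apply Lemma 7 once per phase. After each application, we replace every witness register by the new register from part 2 of that lemma. If a witness register originally held $x_r^0$ ones, then by induction its count before the $j$th application satisfies
$$|x_r-2^{1-j}x_r^0|\le2.$$

For a block $I$ of batch $j$, the quantity $W_j\sigma_j(I)$ is an affine function of the counts $x_r^0$. Its coefficients have absolute value at most $J$, because $W_j\le W_i$ for $i\le j$. Substituting $2^{j-1}x_r$ for $x_r^0$ gives an affine function $\Lambda_I(x)$ with
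$$|\Lambda_I(x)-W_j\sigma_j(I)|\le J2^JR.$$
Define
$$A_I(x)=\pm\,\frac{\Lambda_I(x)-\frac34W_j\theta_j}{J2^J},$$
with the plus sign if batch $j$ is high and the minus sign if it is low. The coefficients of the $x_r$ have absolute value at most 1.

Apply Lemma 7 to these $B=p^{m_j}$ functions, with
$$v=\nu\,(W_j/\rho_j)\,m_j\,\lceil(\log p)/\tau\rceil.$$
The $v$ output wires for $I$ supply the pools for all rows in positions $I$, in all shared rounds of the phase.

We have $Bv=O(W_jp^{-5}\log p)$. Since $2m_j+m\le g=h-6$, both $BR$ and $u$ are $O(W_jp^{-6})$. Hence, for large $p$,
$$J2^J(\Delta+R)=O(W_jp^{-5}\log p)\le\tfrac14W_j\theta_j.$$
Lemma 7 now gives two guarantees.

- If $\sigma_j(I)>\theta_j$, the pools for $I$ are filled with the correct value of batch $j$.
- If $\sigma_j(I)\le\theta_j/2$, they are filled with the opposite value.

**Running phase $j$.** All errors of batch $j$ lie in bad blocks, where the pools have its correct value. There are fewer than $p^{m_j}$ errors, and $p^{m_j}\le n/(\rho_jp^2)$ because $2m_j\le g-1$. The claim therefore applies to each global sweep, shared or not. After $m_j$ sweeps, fewer than one error remains. This proves (I2).

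Now let batch $i>j$ share one of these sweeps. By (c), all pools on its good blocks have its correct value. By (S2) and (I1), each good block has at most $p^{-7-m_j}W_i=W_i/(\rho_jp^2)$ errors. The claim applies, and (I1) is preserved.

**The second stage.** After phase $J$, all main wires are correct. The $4Z$ auxiliary wires therefore hold exactly $2Z$ ones. Sorting them makes the output the same for all inputs with $Hn+2Z$ ones, so the network is a selector.

**Resources.** There are $O(\log p)$ rounds in total. The witnesses, each round, and each preparation use $O(p^{h-1})$ constants. The total is $O(p^{h-1}\log p)\le Z$, so the supply suffices.

The witnesses, each round, and each preparation have depth $O(p^{m+5})$. The splitter and the remaining sorts have depth $O(\log p)$. The total depth is $O(p^{m+5}\log p)\le p^{m+6}$.

A round, shared or not, has size at most $(1+\varepsilon_\tau)\tau n+8hn+O(n/p)$. By the choice of $\tau$, a sweep has size at most $(1+1/g)\,n\log p$ for large $p$. There are $Jg-P+4J$ sweeps.

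The splitter has size $O(Jn\log p)$ with an absolute constant. The witnesses and preparatory cleaners have size $O(n)$. The controllers and auxiliary sorts have size $O(Z\log Z)=o(n)$. The total is at most $(Jg-P+CJ)\,n\log p$ for an absolute $C$. Since $\log p\le(\log n)/g$, the proposition follows. $\blacksquare$

### A.4 Parameter selection and proof of Theorem 1

**Lemma 9.** *Fix $0<\alpha\le1/2$ and $0<\beta\le1/3$. For all large even $g$, there are $g$-schedules with $m=\lfloor\beta g\rfloor$ such that, as $g\to\infty$,*
$$\frac HJ\to\alpha\qquad\text{and}\qquad1-\frac{P}{Jg}\to c(\alpha,\beta).$$

*Proof.* We first describe a *basic schedule*. Take integers $1\le a\le b$ with $bm\le a(g-2m)$. Since $m\le g-2m$, we also have $am\le b(g-2m)$. Form $g$ consecutive teams, each with $a$ high and $b$ low batches, and give every batch the parameter $m_j=m$.

Every batch first performs $m$ local sweeps. This ensures (S2) and leaves each batch $g-2m$ local sweeps. Process the teams in order. A team completes its remaining local sweeps unshared, and then runs its phases. By the two inequalities, all its global sweeps can be shared with local sweeps of the next team. Only the last team has no partner, so there are $(g-1)(a+b)m$ shared pairs.

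*Case 1: $\beta\le\alpha/(1+\alpha)$.* Use the basic schedule with $a=\lceil\alpha g\rceil$ and $b=g-a$. The condition $bm\le a(g-2m)$ is equivalent to $m/g\le a/(g+a)$. It holds because
$$\frac mg\le\beta\le\frac{\alpha}{1+\alpha}\le\frac a{g+a}.$$
Then $H/J\to\alpha$ and $P/(Jg)=(g-1)m/g^2\to\beta$.

*Case 2: $\beta>\alpha/(1+\alpha)$.* Start from the basic schedule with $a=m$ and $b=g-2m$, so that $H=gm$. Put
$$\lambda=1+\frac1\alpha-\frac1\beta>0,\qquad\mu_0=\lceil e^{-\lambda}m\rceil.$$
For each $\mu=\mu_0,\dots,m-1$, add $\lceil H/\mu\rceil$ low batches with parameter $\mu$. Place the added batches before the teams, in increasing order of $\mu$.

Every batch begins with $\mu_0$ unshared local sweeps. The added batches with parameter $\mu$ have at least $H$ global sweeps in total. Share one of these with each high batch, raising its number of completed local sweeps from $\mu$ to $\mu+1$.

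Before each added phase, the batch running it completes its local sweeps unshared. Later low batches perform just the unshared local sweeps that (S2) requires. After all added phases, bring every low batch of the teams to $m$ local sweeps. The high batches have already reached $m$, so the basic schedule can continue from this point.

The number of added batches is $(\lambda+o(1))H$. Hence
$$\frac JH\to\frac{1-\beta}{\beta}+\lambda=\frac1\alpha.$$
Moreover, $P=H(m-\mu_0)+(g-1)(g-m)m$, so
$$\frac{P}{Hg}\to\beta(1-e^{-\lambda})+(1-\beta)=1-\beta e^{-\lambda}.$$
It follows that $1-P/(Jg)\to1-\alpha+\alpha\beta e^{-\lambda}=c(\alpha,\beta)$. $\blacksquare$

**Proof of Theorem 1.** Fix $0<\beta'<\beta$. Take a schedule from Lemma 9 for $(\alpha,\beta')$, with $g\ge9$ large enough that $(m+6)/(g+6)<\beta$.

Given $N$ and $K=\lfloor\alpha N\rfloor$, let $p$ be the least positive integer such that $n=p^{g+6}$ satisfies $Hn\ge K$ and $(J-H)n\ge N-K$. As $N\to\infty$,
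$$Jn=(\kappa+o(1))N,\qquad\text{where}\quad\kappa=\max\Big\{\frac{\alpha J}{H},\ \frac{(1-\alpha)J}{J-H}\Big\}.$$

Prune the selector of Proposition 8 to an $(N,K)$-selector. Its depth is $O(N^{(m+6)/(g+6)})$, which is at most $N^\beta$ for large $N$. Since $\log n=\log N+O(1)$,
$$\limsup_{N\to\infty}\frac{S(N,K,N^\beta)}{N\log N}\le\kappa\Big(1-\frac P{Jg}+\frac Cg\Big).$$
As $g\to\infty$, we have $\kappa\to1$, and the right side tends to $c(\alpha,\beta')$. Letting $\beta'\to\beta$ completes the proof, by the continuity of $c$. $\blacksquare$
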